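# When Joint Training Generalizes Better: Sharp Test-MSE Comparisons in the Unconstrained Feature Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A vector of targets can be learned by one network with shared features or by one network per coordinate. Andriopoulos et al. [2026] proved that, in the Unconstrained Feature Model (UFM) with matched regularization, the joint design never has the larger training MSE. They observed the same ordering on test data but proved no generalization result. We address two questions: **(1)** exactly when does the ordering hold on new inputs? **(2)** how much of it survives at a finite sample size? For features extended linearly from the training set, the limiting test MSE depends on the extension through three numbers $(\rho,q,\nu)$. We prove that the ordering holds for every signal covariance, regularization level and diagonal noise covariance if and only if $q\le\rho$ and $\nu\le4\rho$. For every non-diagonal noise covariance, some signal reverses it. In high-dimensional regression, minimum-norm linear features meet the criterion exactly when the dimension is at least $4/3$ times the sample size, while a wide frozen ReLU layer meets it at every ratio. For $M$ fixed inputs and $n$ outputs with independent Gaussian noise of variance $\omega$, the worst-case test disadvantage of joint training lies between $n(n-1)\omega/M$ and $n(n+1)\omega/M$.

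## 1 Introduction

Multi-output regression offers a choice between a single vector-valued model and several scalar models. In a neural network the first option shares features across outputs, and regularization then couples the outputs to one another.

The UFM [Fang et al., 2021, Mixon et al., 2022] makes this coupling explicit by treating the training features as free variables. Theorem 4.2 of Andriopoulos et al. [2026] shows that the coupling never increases the training MSE. Their test-MSE comparisons are empirical, and they list the absence of a generalization theorem as their first limitation.

The gap matters when labels are noisy. A smaller training error may mean that the joint model has recovered more signal, or that it has fitted more noise. Which effect prevails depends on the noise and on how the features behave away from the training inputs. We determine this dependence and make three contributions:

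- We extend the joint-versus-separate inequality from training MSE to limiting test MSE, with a necessary and sufficient condition on the feature map (Theorem 4.1). The training inequality is the noiseless special case.
- We evaluate the condition for four kinds of feature map (Theorem 5.1). Linear features exhibit a phase transition, which a ReLU layer removes.
- We prove a finite-sample comparison for an arbitrary signal and any number of outputs below the sample size, with a remainder of optimal order (Theorem 6.1).

All predictors considered here attain the global UFM optimum on the training set. The results concern feature regularization, and do not cover weight decay on all layers.

## 2 Related work

### 2.1 Unconstrained features in regression

The UFM minimizers under squared loss were found by Zhou et al. [2022] and Andriopoulos et al. [2024]. The closest work to ours is Andriopoulos et al. [2026], who compare the two training errors through the Schur–Horn relations. Other recent studies treat collapse in earlier layers [Rangamani and Unal, 2026] and federated regression [Ma and Obuchi, 2026]. We know of no earlier test-MSE comparison of the two designs in the UFM.

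### 2.2 Risk of joint and separate estimators

Improving separate estimates by shrinking across outputs is a classical idea [Efron and Morris, 1972, Breiman and Friedman, 1997]. Multi-task and single-task risks have been compared for kernel ridge regression [Solnon, 2013], hard parameter sharing [Yang et al., 2020] and mean-coupled linear models [Alrashdi et al., 2026]. Those comparisons depend on a model of task similarity. Here the shrinkage is dictated by the UFM, and we ask for an ordering that holds for every signal covariance.

### 2.3 Interpolating predictors

Interpolants can suppress, retain or amplify label noise [Mallinar et al., 2022]. The scalar calculations in Section 5 follow known arguments for nearest neighbors [Cover and Hart, 1967], ridgeless regression [Hastie et al., 2022] and kernel linearization [El Karoui, 2010, Ghorbani et al., 2021]. We reproduce them because we need individual moments as well as the total risk. What is new is their consequence for joint training.

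### 2.4 Singular value thresholding and trace inequalities

Candès et al. [2013] derived the unbiased risk estimate of Stein [1981] for singular value thresholding, and Donoho and Gavish [2014] used it to find the minimax risk. Section 6 uses a row-by-row version of their divergence formula. Lemma 4.2 strengthens a trace inequality that follows from Heinävaara [2023, Corollary 1.2], and has an independent proof.

## 3 UFM setup and closed-form test MSE

The data are pairs $(x_j,y_j)\in\mathbb R^D\times\mathbb R^n$, $j=1,\dots,M$, with $n\ge2$. Let $Y=[y_1\cdots y_M]$, let $\bar y$ be the sample mean, and put $\tilde Y=Y-\bar y\mathbf 1^T$ and $\Sigma=\tilde Y\tilde Y^T/M$. The UFM minimizes

$$\frac1{2M}\|WH+b\mathbf 1^T-Y\|_F^2+\frac{\lambda_H}{2M}\|H\|_F^2+\frac{\lambda_W}2\|W\|_F^2 \tag{1}$$

over $H\in\mathbb R^{d\times M}$, $W\in\mathbb R^{n\times d}$ and $b\in\mathbb R^n$, where $d\ge n$ and $\lambda_H,\lambda_W>0$. Define

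$$c=\lambda_H\lambda_W,\qquad a_c(x)=\big(1-\sqrt{c/x}\big)_+,\qquad a_c(0)=0.$$

Scalar functions act on symmetric matrices through their eigenvalues. We keep the labels of Andriopoulos et al. [2026]: "multi" is the joint model, and "n-single" is the collection of $n$ scalar models with the same $c$. The following form of the minimizers is known.

**Lemma 3.1.** *At global minimizers, the bias is $\bar y$ and the centered fitted values are $A\tilde Y$. Here $A=a_c(\Sigma)$ for the joint model and $A=a_c(\operatorname{diag}\Sigma)$ for the coordinate-wise models.*

The two training errors are therefore $\mathrm{MSE}(\text{multi},c)=\sum_i\min\{c,\lambda_i(\Sigma)\}$ and $\mathrm{MSE}(\text{n-single},c)=\sum_i\min\{c,\Sigma_{ii}\}$.

Problem (1) does not specify the features of a new input. An *extension rule* is a map $w:\mathbb R^D\to\mathbb R^M$, built from the training inputs, with $w(x_j)=e_j$. It defines the features $h(x)=Hw(x)$, and both designs use the same rule. For example, suppose that $h(x)=\Theta\phi(x)$ for a frozen map $\phi$ with invertible Gram matrix $K$, and that $\Theta$ has least norm among the maps producing $H$. Then

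$$w(x)=K^{-1}\big(\langle\phi(x_j),\phi(x)\rangle\big)_{j\le M}. \tag{2}$$

By Lemma 3.1, the predictor under any extension rule is

$$\hat f(x)=\bar y+Ag(x),\qquad g(x):=\tilde Yw(x).$$

In Sections 3–5 the examples are i.i.d., $n$ is fixed and $M\to\infty$. Write $f(x)=\mathbb E[y\mid x]$ and

$$\mu=\mathbb Ey,\qquad S=\operatorname{Cov}f(x),\qquad \Omega=\operatorname{Cov}(y-f(x)),\qquad \Gamma=S+\Omega\succ0.$$

The distribution may vary with $M$, provided that these quantities stay fixed and $\mathbb E\|y\|^4$ stays bounded. The *test MSE* is $\mathbb E\|\hat f(x)-y\|^2$ over a new pair, given the training data.

**Definition 3.2.** An extension rule has *profile* $(\rho,q,\nu)$, with $\rho>0$ and $q,\nu\ge0$, if for each $v\in\mathbb R^n$, in probability,

$$\mathbb E_x\big[v^Tg(x)\;v^T(f(x)-\mu)\big]\to\rho\,v^TSv,\qquad \mathbb E_x\big[(v^Tg(x))^2\big]\to v^T(qS+\nu\Omega)v.$$

This is a condition on scalar regression. The number $\rho$ measures alignment with the signal, while $q$ and $\nu$ measure how much signal energy and noise energy reach a new input.

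**Theorem 3.3.** *Suppose the rule has profile $(\rho,q,\nu)$, and define*

$$\mathcal R(A)=\operatorname{tr}\Gamma-2\rho\operatorname{tr}(AS)+\operatorname{tr}\big(A^2(qS+\nu\Omega)\big). \tag{3}$$

*The two test MSEs converge in probability, uniformly over $c>0$, to*

$$R(\text{multi},c):=\mathcal R(a_c(\Gamma)),\qquad R(\text{n-single},c):=\mathcal R(a_c(\operatorname{diag}\Gamma)).$$

## 4 Joint-output versus coordinate-wise regression on new inputs

Our main theorem compares these limits.

**Theorem 4.1.**

*(i) Suppose that*

$$q\le\rho\qquad\text{and}\qquad\nu\le4\rho. \tag{4}$$

*Then for every $S$, every diagonal $\Omega$ and every $c>0$,*

$$R(\text{multi},c)\le R(\text{n-single},c). \tag{5}$$

*The inequality is strict if $\Omega\succ0$, $S$ is not diagonal and $c<\lambda_{\min}(\Gamma)$.*

*(ii) Suppose that (4) fails, and let $\Omega=\omega I$ with $\omega>0$. Then there is $S\succ0$ such that*

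$$\inf_{c>0}R(\text{multi},c)>\inf_{c>0}R(\text{n-single},c).$$

*(iii) Suppose that $\Omega$ is not diagonal. Then, whatever the profile, (5) fails for some $S\succ0$ and $c>0$.*

When $\Omega=0$ and $(\rho,q,\nu)=(1,1,0)$, formula (3) becomes $\operatorname{tr}((I-A)^2\Gamma)$. Part (i) then gives the matched-regularization inequality of Andriopoulos et al. [2026, Theorem 4.2].

The strict case has no training counterpart. For $c<\lambda_{\min}(\Gamma)$, both training errors equal $nc$ with probability tending to one, yet the joint model predicts strictly better. Since Theorem 3.3 is uniform in $c$, part (i) also applies when $c$ is chosen from the data. Part (ii) shows that, outside (4), tuning each design on its own does not restore the ordering.

For equal noise variances, part (i) reduces to the concavity of one scalar function. For unequal variances each output has its own function, and the function of output $i$ has a convex kink whenever $\Omega_{ii}>c$. We control these kinks jointly through the constraint $\Gamma\succeq\Omega$ and the next lemma.

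**Lemma 4.2.** *Let $V$ be symmetric and let $\Delta=\operatorname{diag}(\delta_1,\dots,\delta_n)$ satisfy $\Delta\preceq V$. Then*

$$\operatorname{tr}(\Delta V_+)\le\sum_i\delta_i\,(V_{ii})_+ .$$

The $\delta_i$ may have either sign. Dropping the terms with $\delta_i<0$ on the right gives $\operatorname{tr}(\Delta V_+)\le\operatorname{tr}(\Delta_+V)$, the weaker inequality mentioned in Section 2.4.

Theorem 4.1 also bears on target preprocessing. Training on whitened targets and mapping back gives $A=a_c(1)I$.

**Corollary 4.3.** *Suppose (4) holds and $\Omega=\omega I$. With $\bar\lambda=\operatorname{tr}\Gamma/n$,*

$$R(\text{multi},c\bar\lambda)\le\mathcal R(a_c(1)I)\qquad\text{for all }c>0.$$

Under these assumptions, any test gain from whitening can be matched on raw targets by rescaling the regularization.

## 5 Feature maps and the overparameterization threshold

In the *high-dimensional model*, $x$ is uniform on the sphere of radius $\sqrt D$, $D/M\to\gamma\in(0,\infty)$, and $y=Bx+\varepsilon$ with $BB^T=S$. The noise is independent of $x$ and has a fixed law with mean zero, covariance $\Omega$ and finite fourth moments.

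*Linear features* use (2) with $\phi(x)=x$. *ReLU features* use (2) with an infinitely wide frozen layer, so that $\phi(x)$ is the function $u\mapsto\sqrt{2/D}\,(u^Tx)_+$ in $L^2(\mathcal N(0,I_D))$.

**Theorem 5.1.**

*(i) A consistent rule, meaning that $\mathbb E_x\|\bar y+g(x)-f(x)\|^2\to0$ in probability, has profile $(1,1,0)$.*

*(ii) Fix a distribution in which $x$ has no atoms, $y$ is bounded, and $f(x)$ and $\operatorname{Cov}(y\mid x)$ are continuous. The nearest-neighbor rule has profile $(1,1,1)$.*

*(iii) In the high-dimensional model with $\gamma>1$, linear features have profile $\big(\frac1\gamma,\frac1\gamma,\frac1{\gamma-1}\big)$.*

*(iv) In the high-dimensional model with any $\gamma>0$, ReLU features have a profile with $q\le\rho$ and $\nu\le\frac{\pi}{\pi-2}\rho$.*

Since $\pi/(\pi-2)<4$, Theorems 4.1 and 5.1 give the following.

**Corollary 5.2.** *For noise uncorrelated across outputs, (5) always holds in cases (i), (ii) and (iv). In case (iii), it holds for all $S$, all diagonal $\Omega$ and all $c$ if and only if $\gamma\ge4/3$.*

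## 6 Joint-output versus coordinate-wise regression in finite samples

Now fix the inputs and let $M>n$. Suppose $Y=F+\mathcal E$, where $F$ is an arbitrary deterministic matrix. The columns of $\mathcal E$ are independent $\mathcal N(0,\Omega)$ vectors, with $\Omega=\operatorname{diag}(\omega_1,\dots,\omega_n)\succ0$. For fitted values $\hat Y$ and an independent copy $Y'$ of $Y$, the fixed-design test MSE is $T=M^{-1}\mathbb E\|\hat Y-Y'\|_F^2$.

**Theorem 6.1.** *Let $\eta=(1-\max_i\omega_i/c)_+$.*

*(i) For every $F$ and $c>0$,*

$$T(\text{multi},c)\le T(\text{n-single},c)-\eta\,\mathbb E\big[\mathrm{MSE}(\text{n-single},c)-\mathrm{MSE}(\text{multi},c)\big]+\frac2M\sum_{i\le j}\max\{\omega_i,\omega_j\}.$$

*(ii) The worst-case disadvantage satisfies*

$$\frac{(n-1)\operatorname{tr}\Omega}M\le\sup_{F,c}\big[T(\text{multi},c)-T(\text{n-single},c)\big]\le\frac{2n\operatorname{tr}\Omega}M.$$

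*For $\Omega=\omega I$, it lies between $n(n-1)\omega/M$ and $n(n+1)\omega/M$.*

Thus at least a fraction $\eta$ of the training advantage carries over to fresh labels, up to an explicit remainder. For equal variances, that remainder is optimal within the factor $(n+1)/(n-1)$.

## 7 Discussion

The constant 4 comes from a balance of curvatures. Take $q=\rho$ and $\Omega=\omega I$, and view the test error in an eigen-direction as a function of its variance $x$. Just above $x=c$, the bias has second derivative $-2\rho\omega/c^2$ and the transmitted noise has second derivative $\nu\omega/(2c^2)$. Eigenvalues are more spread out than marginal variances, so joint training benefits from concavity. At this point concavity requires $\nu\le4\rho$.

The test advantage can far exceed the training error itself. For the nearest-neighbor rule with $\Omega=\omega I$ and $c<\lambda_{\min}(\Gamma)$, formula (3) gives

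$$R(\text{n-single},c)-R(\text{multi},c)=2\omega\sqrt c\,\Big(\operatorname{tr}\Gamma^{-1/2}-\sum_i\Gamma_{ii}^{-1/2}\Big).$$

This scales as $\sqrt c$, whereas both training errors scale as $c$.

Finally, the target covariance alone cannot decide the comparison. The joint model responds to correlations in $\Gamma$ in the same way whether they come from signal or from noise, and the latter can mislead it.

## 8 Limitations

The extension rule is linear in the training features. This covers a trained linear feature layer and head above a frozen nonlinear layer, but not end-to-end training with weight decay. The coordinate-wise models share one value of $c$.

The results for new inputs are asymptotic with $n$ fixed, and the high-dimensional examples use linear regression functions. The finite-sample theorem permits any signal, but assumes Gaussian noise and fixed inputs. We do not determine its exact worst-case constant.

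## 9 Conclusion

In the UFM, the training advantage of joint regression extends to new inputs when the noise is uncorrelated across outputs and the feature map satisfies $q\le\rho$ and $\nu\le4\rho$. None of these conditions can be removed. At fixed inputs with independent Gaussian noise, the ordering holds for every sample size $M>n$, up to a remainder whose worst-case order is exactly $n\operatorname{tr}\Omega/M$.

## A Proofs

For a symmetric matrix $P$ with orthonormal eigenpairs $(\lambda_j,u_j)$, put $p_{ij}=(e_i^Tu_j)^2$ and

$$J_i[\varphi]:=\varphi(P)_{ii}-\varphi(P_{ii})=\sum_jp_{ij}\varphi(\lambda_j)-\varphi\Big(\sum_jp_{ij}\lambda_j\Big).$$

The matrix $(p_{ij})$ is doubly stochastic. By Jensen's inequality, $J_i[\varphi]$ is nonnegative for convex $\varphi$ and nonpositive for concave $\varphi$.

### A.1 Proofs of Lemma 3.1 and Theorem 3.3

*Proof of Lemma 3.1.* Centering the columns of $H$ and adjusting $b$ preserves the fit, and lowers the penalty unless $H\mathbf 1=0$. So a minimizer has $H\mathbf 1=0$ and $b=\bar y$. Since $d\ge n$, the least penalty among factorizations $WH=Z$ is $\sqrt{c/M}\,\|Z\|_*$. Thus $WH$ minimizes $\frac12\|Z-\tilde Y\|_F^2+\sqrt{Mc}\,\|Z\|_*$. The unique solution soft-thresholds the singular values of $\tilde Y$ at $\sqrt{Mc}$, and equals $a_c(\Sigma)\tilde Y$. The coordinate-wise claim is the scalar case. □

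*Proof of Theorem 3.3.* The fourth-moment bound gives $\bar y\to\mu$ and $\Sigma\to\Gamma$ in probability. The test MSE equals

$$\operatorname{tr}\Omega+\mathbb E_x\|\bar y-\mu+Ag(x)-(f(x)-\mu)\|^2.$$

By polarization, Definition 3.2 gives the limits of $\mathbb E_x[gg^T]$ and of the symmetric part of $\mathbb E_x[g(f-\mu)^T]$. Expanding the square shows that the test MSE is $\mathcal R(A)+o_P(1)$, uniformly over symmetric $0\preceq A\preceq I$.

On $[x_0,\infty)$, every $a_c$ is Lipschitz with constant $1/(2x_0)$. The same constant applies in Frobenius norm to symmetric matrices with spectra in that interval. Taking $x_0=\lambda_{\min}(\Gamma)/2$ shows that $a_c(\Sigma)\to a_c(\Gamma)$ uniformly in $c$. The same argument applies to the diagonals. □

### A.2 Proof of Lemma 4.2

Let $V=V_+-V_-$, $P=V_+^{1/2}$ and $Q=V_-^{1/2}$, so that $PQ=0$. Let $\Pi$ be the coordinate projection onto $\mathcal I=\{i:V_{ii}<0\}$, and put $\Pi'=I-\Pi$. The claim is equivalent to

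$$\sum_{i\notin\mathcal I}\delta_i(V_-)_{ii}+\sum_{i\in\mathcal I}\delta_i(V_+)_{ii}\le0. \tag{6}$$

Set $C=P\Pi'Q=-P\Pi Q$. Choose $U$ minimizing

$$\tfrac12\|\Pi PU\|_F^2-\operatorname{tr}(C^TU)\quad\text{over }\|U\|_{\rm op}\le1,$$

and let $E=C-P\Pi PU$ be the negative gradient at $U$. By first-order optimality, $U$ maximizes $\operatorname{tr}(E^TU')$ over all contractions $U'$.

Write $E=\sum_ks_ku_kv_k^T$ for the singular value decomposition, with $s_k>0$. The maximum is $\sum_ks_k$, so $u_k^TUv_k=1$ for every $k$. As $U$ is a contraction, $U^Tu_k=v_k$. Therefore $\Lambda:=E^TU=\sum_ks_kv_kv_k^T$ satisfies $\Lambda\succeq0$ and $\|\Lambda\|_F=\|E\|_F$.

Now put $Z=\Pi'Q-\Pi PU$. Then $PZ=E$, and

$$QZ=Q\Pi'Q+C^TU=Q\Pi'Q+U^TP\Pi PU+\Lambda\succeq\Lambda\succeq0.$$

It follows that $\|QZ\|_F\ge\|\Lambda\|_F=\|PZ\|_F$. Using $\Delta\preceq V$,

$$\sum_i\delta_i(ZZ^T)_{ii}\le\operatorname{tr}(Z^TVZ)=\|PZ\|_F^2-\|QZ\|_F^2\le0. \tag{7}$$

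For $i\notin\mathcal I$ we have $(ZZ^T)_{ii}=(V_-)_{ii}$. For $i\in\mathcal I$ we have $(ZZ^T)_{ii}=(PUU^TP)_{ii}\le(V_+)_{ii}$ and $\delta_i\le V_{ii}<0$. So the left side of (6) is at most the left side of (7). □

### A.3 Proofs of Theorem 4.1 and Corollary 4.3

Write $a=a_c$. For $\Omega=\operatorname{diag}(\omega_i)$, substituting $S=\Gamma-\Omega$ in (3) gives

$$R(\text{multi},c)-R(\text{n-single},c)=\sum_iJ_i[r_i],\qquad r_i(x)=(x-\omega_i)(1-2\rho a+qa^2)+\nu\omega_ia^2, \tag{8}$$

where $a=a(x)$ and $J_i$ is evaluated at $\Gamma$.

*Proof of Theorem 4.1(i).* Dividing $S$ and $\Omega$ by $c$, we may assume $c=1$. Let $\kappa=\nu/\rho\in[0,4]$, and define

$$\chi(x)=(x-1)_+-2a-(\kappa-1)a^2,\qquad \psi_i(x)=(x-\omega_i)a^2.$$

Since $x(2a-a^2)=(x-1)_+$,

$$r_i(x)=(x-\omega_i)+\rho(\omega_i-1)(x-1)_+-\rho\omega_i\chi(x)-(\rho-q)\psi_i(x). \tag{9}$$

The first term is affine and contributes zero to (8). We treat the other three in turn.

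**Second term.** Apply Lemma 4.2 with $V=\Gamma-I$ and $\Delta=\Omega-I$. This gives $\sum_i(\omega_i-1)J_i[(x-1)_+]\le0$.

**Third term.** The function $\chi$ is continuous and vanishes on $[0,1]$. For $x>1$,

$$\chi'(x)=1-\kappa x^{-3/2}+(\kappa-1)x^{-2},\qquad \chi''(x)=\frac{3\kappa(\sqrt x-1)+4-\kappa}{2x^3}>0.$$

As $\chi'(1+)=0$, the function is convex on $[0,\infty)$. Hence $J_i[\chi]\ge0$.

**Fourth term.** The function $\psi_i$ is continuously differentiable and vanishes on $[0,1]$. For $x>\max\{1,\omega_i\}$,

$$\psi_i''(x)=\frac{x+\omega_i(3-4x^{-1/2})}{2x^{5/2}}\ge\frac{x-\omega_i}{2x^{5/2}}\ge0.$$

So $\psi_i$ is convex on $[\omega_i,\infty)$. Its tangent extension $\tilde\psi_i(x)=(x-\omega_i)\,a(\max\{x,\omega_i\})^2$ is convex on $[0,\infty)$. Since $a$ is nonnegative and nondecreasing, $\tilde\psi_i\le\psi_i$. The two functions agree at $\Gamma_{ii}\ge\omega_i$. Hence $J_i[\psi_i]\ge J_i[\tilde\psi_i]\ge0$.

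Together with $q\le\rho$, these bounds prove (5). Under the strictness assumptions, some $e_i$ is not an eigenvector of $\Gamma$. The spectrum lies in $(1,\infty)$, where $\chi$ is strictly convex, so $\omega_iJ_i[\chi]>0$. □

*Proof of Theorem 4.1(ii).* Take $s>0$, $\lambda=s+\omega$ and $S=sI+\epsilon(e_1e_2^T+e_2e_1^T)$ with $0<\epsilon<s$. All the $r_i$ equal one function, which we denote by $r_c$. By (8),

$$R(\text{multi},c)-R(\text{n-single},c)=r_c(\lambda+\epsilon)+r_c(\lambda-\epsilon)-2r_c(\lambda). \tag{10}$$

For $x>c$ and $u=\sqrt{c/x}$, differentiation gives

$$r_c''(x)=-\frac u{2x^2}\Big[(\rho-q)x+3\omega(\rho-q+\nu)-4\omega(\nu-q)u\Big]. \tag{11}$$

The coordinate-wise risk does not depend on $\epsilon$. It equals $n[\lambda-2\rho sa+(qs+\nu\omega)a^2]$ with $a=a_c(\lambda)$. This quadratic has the unique minimizer $a_0=\rho s/(qs+\nu\omega)$. Consider the bracket in (11) at $x=\lambda$ and $u=1-a_0$.

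**Case $q>\rho$.** Here $a_0\in(0,1)$, and the bracket is negative for large $s$.

**Case $\nu>4\rho$.** As $s\downarrow0$ we have $a_0\downarrow0$, and the bracket tends to $\omega(4\rho-\nu)<0$.

In either case, fix $s$ so that $a_0\in(0,1)$ and the bracket is negative. Put $c_0=\lambda(1-a_0)^2$ and $R_0=R(\text{n-single},c_0)$, the least coordinate-wise risk. By continuity, there is a compact interval $\mathcal C$ around $c_0$ such that $r_c''(x)>0$ for all $c\in\mathcal C$ and all $x$ near $\lambda$. For small $\epsilon$, (10) is positive on $\mathcal C$, so $\min_{c\in\mathcal C}R(\text{multi},c)>R_0$.

Outside $\mathcal C$, the coordinate-wise risk exceeds $R_0$ by a fixed positive amount. The difference (10) tends to zero with $\epsilon$, uniformly in $c$, by the Lipschitz bound in Appendix A.1. Taking $\epsilon$ small proves the claim. □

*Proof of Theorem 4.1(iii).* Suppose $\Omega_{ij}\ne0$ with $i\ne j$. Take $\lambda>\|\Omega\|_{\rm op}$, $c<\lambda$ and $\Gamma=\lambda I+\epsilon(e_ie_j^T+e_je_i^T)$. Then $S=\Gamma-\Omega\succ0$ for small $|\epsilon|$. The coordinate-wise risk is independent of $\epsilon$ and equals the joint risk at $\epsilon=0$.

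The joint risk is $\operatorname{tr}\alpha(\Gamma)+\operatorname{tr}(\Omega\beta(\Gamma))$, where $\alpha=x(1-2\rho a+qa^2)$ and $\beta=2\rho a+(\nu-q)a^2$. The perturbation has zero trace, so the derivative at $\epsilon=0$ is

$$2\Omega_{ij}\beta'(\lambda)=4\Omega_{ij}\big(\rho+(\nu-q)a(\lambda)\big)a'(\lambda).$$

This is nonzero when $c$ is close to $\lambda$. A small $\epsilon$ of the appropriate sign violates (5). □

*Proof of Corollary 4.3.* Both sides are invariant under orthogonal changes of the output coordinates, which also preserve $\Omega=\omega I$. By the Schur–Horn theorem, we may assume $\Gamma_{ii}=\bar\lambda$ for all $i$. Then $a_{c\bar\lambda}(\operatorname{diag}\Gamma)=a_c(1)I$, and (5) applies. □

### A.4 Proof of Theorem 5.1

*Proof of (i).* We have $g-(f-\mu)\to0$ in $L^2(x)$, in probability, and the claim follows. □

*Proof of (ii).* Let $j(x)$ be the index of the nearest training input, with ties broken by index. Then $x_{j(x)}\to x$ almost surely [Cover and Hart, 1967]. Put $\varepsilon_j=y_j-f(x_j)$. By bounded convergence, $g(x)=f(x)-\mu+\varepsilon_{j(x)}$ up to an error that is $o_P(1)$ in $L^2(x)$.

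Let $\pi_j=\mathbb P_x(j(x)=j)$. Two independent test inputs $x,x'$ are almost surely distinct, so $\mathbb E\sum_j\pi_j^2=\mathbb P(j(x)=j(x'))\to0$.

Condition on the training inputs. The entries of $\mathbb E_x[\varepsilon_{j(x)}(f(x)-\mu)^T]$ and $\mathbb E_x[\varepsilon_{j(x)}\varepsilon_{j(x)}^T]$ are sums of independent terms of size $O(\pi_j)$. Their conditional variances therefore tend to zero in probability. Their conditional means are $0$ and $\mathbb E_x\operatorname{Cov}(y\mid x_{j(x)})$, and the latter tends to $\Omega$. Thus $\mathbb E_x[g(f-\mu)^T]\to S$ and $\mathbb E_x[gg^T]\to S+\Omega$. □

*Proof of (iii) and (iv).* Let $X$ be the $M\times D$ input matrix. Its rows are Gaussian vectors rescaled by factors tending uniformly to one. The Marchenko–Pastur and Bai–Yin theorems therefore give the following facts, in probability:

- The spectral distribution of $XX^T/D$ tends to the Marchenko–Pastur law $m_\gamma$ with mean one and ratio $1/\gamma$, and the largest eigenvalue stays bounded.
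- For $\gamma>1$, the smallest eigenvalue stays away from zero, and $\int\ell^{-1}dm_\gamma=\gamma/(\gamma-1)$.

Fix $v\in\mathbb R^n$. Write $z=Y^Tv=X\beta+e$, where $\|\beta\|^2=s:=v^TSv$ and $e$ has i.i.d. entries of variance $\omega:=v^T\Omega v$. The centered vector $\tilde z=\tilde Y^Tv$ satisfies $\|\tilde z-z\|=o_P(\sqrt M)$.

**Step 1: ridge moments.** Let $\zeta>0$, or let $\zeta=0$ and $\gamma>1$. Put $L=X^T(XX^T+D\zeta I)^{-1}$ and $P=LX$, so that $Lz=P\beta+Le$. We have $0\preceq P\preceq I$ and $\|L\|_{\rm op}=O_P(M^{-1/2})$.

By rotational invariance, $\beta^TP^k\beta=s\operatorname{tr}(P^k)/D+o_P(1)$ for $k=1,2$. Given $X$, the variables $\beta^TLe$, $\beta^TPLe$ and $\|Le\|^2-\omega\|L\|_F^2$ have mean zero and variance $O_P(1/M)$. Hence $\beta^TLz\to\rho s$ and $\|Lz\|^2\to qs+\nu\omega$, where

$$(\rho,q,\nu)=\frac1\gamma\int\Big(\frac\ell{\ell+\zeta},\ \frac{\ell^2}{(\ell+\zeta)^2},\ \frac\ell{(\ell+\zeta)^2}\Big)\,dm_\gamma(\ell). \tag{12}$$

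Since $\mathbb E xx^T=I$, a rule has profile (12) whenever, for each $v$,

$$\mathbb E_x\big(v^Tg(x)-x^TLz\big)^2=o_P(1). \tag{13}$$

For linear features, $v^Tg(x)=x^TL\tilde z$ with $\zeta=0$. So (13) holds, and (iii) follows.

For $\zeta>0$, (12) gives $q\le\rho$ and $\nu\le\rho/\zeta$. It remains to prove (13) for ReLU features with $\zeta=1-2/\pi$.

**Step 2: the Gram matrix.** With $t=x^Tx'/D$, the ReLU kernel is [Cho and Saul, 2009]

$$\mathsf k(t)=\frac t2+\frac{\sqrt{1-t^2}+t\arcsin t}\pi.$$

We use standard facts on spherical harmonics; see Ghorbani et al. [2021]. There is an expansion $\mathsf k=\sum_k\xi_kQ_k$ with $\xi_k\ge0$ and $\sum_k\xi_k=1$. The Gegenbauer polynomials $Q_k$ are positive semidefinite kernels with $Q_k(1)=1$, and

$$\mathbb E_x\big[Q_k(x^Tx_i/D)\,Q_l(x^Tx_j/D)\big]=\mathbf 1_{k=l}\,Q_k(x_i^Tx_j/D)/N_k. \tag{14}$$

Here $N_k$ is nondecreasing in $k$, $N_2\asymp D^2$ and $N_3\asymp D^3$. Also $Q_0=1$, $Q_1=t$ and $Q_2=(Dt^2-1)/(D-1)$.

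Since $\mathsf k(t)-t/2$ is even, $\xi_1=1/2$. Moreover $\xi_0=\mathbb E\,\mathsf k(t)\to1/\pi$, so $\sum_{k\ge2}\xi_k\to\zeta/2$.

Let $E_k=(Q_k(x_i^Tx_j/D))_{ij}-I$, which has zero diagonal. For $k\ge3$, (14) gives $\mathbb E\|E_k\|_F^2\le M^2/N_3\to0$. For $k=2$, split the closed walks of length four according to whether they visit four, three or two vertices. By (14) and $\mathbb EQ_2(t)^4=O(D^{-4})$,

$$\mathbb E\operatorname{tr}E_2^4\le M^4/N_2^3+2M^3/N_2^2+O(M^2/D^4)\to0.$$

Consequently,

$$K=\xi_0\mathbf 1\mathbf 1^T+K_1,\qquad\|K_1-K_0\|_{\rm op}=o_P(1),\qquad K_0:=\tfrac12(XX^T/D+\zeta I).$$

In particular $K\succeq K_1\succeq(\zeta/4)I$ with probability tending to one.

**Step 3: the interpolant.** Let $\alpha=K^{-1}\tilde z$ and $\theta=\xi_0\mathbf 1^T\alpha$. Then

$$v^Tg(x)=\theta+\frac{x^TX^T\alpha}{2D}+g_2(x),$$

where $g_2$ collects the degrees $k\ge2$. By (14),

$$\mathbb E_xg_2^2=\sum_{k\ge2}\frac{\xi_k^2}{N_k}\alpha^T(I+E_k)\alpha\le\frac{\alpha^TK\alpha}{N_2}=O_P(M/D^2).$$

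Since $K_1\alpha=\tilde z-\theta\mathbf 1$,

$$\theta=\frac{\xi_0\mathbf 1^TK_1^{-1}\tilde z}{1+\xi_0\mathbf 1^TK_1^{-1}\mathbf 1}.$$

The denominator has order $M$, and $\mathbf 1^TK_1^{-1}\tilde z=\mathbf 1^TK_0^{-1}z+o_P(M)$. Changing the sign of one row of $X$ changes only the sign of the corresponding entry of $K_0^{-1}X\beta$. Hence

$$\mathbb E(\mathbf 1^TK_0^{-1}X\beta)^2=\mathbb E\|K_0^{-1}X\beta\|^2=O(M).$$

Also $\mathbb E(\mathbf 1^TK_0^{-1}e)^2=O(M)$, so $\theta=o_P(1)$. It follows that $\|\alpha-K_0^{-1}z\|=o_P(\sqrt M)$. Finally, $X^TK_0^{-1}/(2D)=L$ and $\|X\|_{\rm op}/D=O_P(M^{-1/2})$, which proves (13). □

### A.5 Proof of Theorem 6.1

Put $N=M-1$, $k=M-2\ge1$ and $t=\sqrt{Mc}$. Write $a=a_{t^2}$ and $m(x)=\min\{x,t^2\}$. Let the columns of $O\in\mathbb R^{M\times N}$ be an orthonormal basis of $\mathbf 1^\perp$, and set $Z=YO$ and $G=ZZ^T=M\Sigma$.

The entries of $Z$ are independent Gaussians, with variance $\omega_i$ in row $i$. Almost surely, the eigenvalues $\lambda_j$ of $G$ are positive, distinct and different from $t^2$. In this proof $J_i$, $u_j$ and $p_{ij}$ refer to $G$.

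**Step 1: an exact formula.** Both designs estimate the mean by $\bar y$. So $M\cdot T$ equals $\mathbb E\|AZ-FO\|_F^2$ plus a constant common to both. Both maps $Z\mapsto AZ$ are proximal maps, hence Lipschitz, and Stein's identity gives

$$\mathbb E\|AZ-FO\|_F^2=\mathbb E\|AZ-Z\|_F^2+2\sum_i\omega_i\,\mathbb E\operatorname{div}_i-N\operatorname{tr}\Omega,\qquad\operatorname{div}_i:=\sum_r\frac{\partial(AZ)_{ir}}{\partial Z_{ir}}.$$

For the joint model, $A=a(G)$ and $\|AZ-Z\|_F^2=\operatorname{tr}m(G)$. Let $a_{jl}=(a(\lambda_j)-a(\lambda_l))/(\lambda_j-\lambda_l)$ for $j\ne l$, and $a_{jj}=a'(\lambda_j)$. The derivative of $a(G)$ in direction $\dot G$ is $\sum_{j,l}a_{jl}(u_j^T\dot Gu_l)u_ju_l^T$.

If $z_r$ is column $r$ of $Z$, then $\partial G/\partial Z_{ir}=e_iz_r^T+z_re_i^T$. Summing over $r$ and using $\sum_rz_rz_r^T=G$,

$$\operatorname{div}_i=\sum_jp_{ij}\Big[Na(\lambda_j)+2\lambda_ja'(\lambda_j)+\sum_{l\ne j}\lambda_la_{jl}\Big].$$

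Note that $Na(x)+2xa'(x)=ka(x)+\mathbf 1_{x>t^2}$. The coordinate-wise formula is the scalar case. Therefore

$$M\big[T(\text{multi},c)-T(\text{n-single},c)\big]=\sum_i\mathbb EJ_i[\varphi_i]+2\,\mathbb E\,\Xi, \tag{15}$$

where

$$\varphi_i=m+2\omega_i(ka+\mathbf 1_{x>t^2}),\qquad\Xi=\sum_{j\ne l}\tilde\omega_j\lambda_la_{jl},\qquad\tilde\omega_j=\sum_i\omega_ip_{ij}.$$

**Step 2: the interaction term.** Let $\sigma_j=\sqrt{\lambda_j}>\sigma_l$. The function $\sigma(1-a(\sigma^2))=\min\{\sigma,t\}$ is nondecreasing, so $0\le a(\lambda_j)-a(\lambda_l)\le1-\sigma_l/\sigma_j$. Thus

$$0\le(\lambda_j+\lambda_l)a_{jl}\le\frac{\sigma_j^2+\sigma_l^2}{\sigma_j(\sigma_j+\sigma_l)}\le1.$$

It follows that

$$\Xi\le\sum_{j<l}\max\{\tilde\omega_j,\tilde\omega_l\}\le\sum_{j<l}\max\{\omega_j,\omega_l\}. \tag{16}$$

The last step holds because the sum is convex and symmetric, and $\tilde\omega$ is a convex combination of permutations of $(\omega_i)$ by Birkhoff's theorem.

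**Step 3: the Jensen terms.** We claim that

$$\mathbb EJ_i[\varphi_i]\le\eta\,\mathbb EJ_i[m]+2\omega_i. \tag{17}$$

**Case $t^2\ge k\omega_i$.** Here $1-\eta\ge k\omega_i/t^2$. This is the case assumption if $\eta=0$, and otherwise follows from $1-\eta=M\max_l\omega_l/t^2$. The function $(1-\eta)m+2k\omega_ia$ is linear with slope $1-\eta$ up to $t^2$, and then concave with initial slope $k\omega_i/t^2$. It is therefore concave. The indicator contributes at most $2\omega_i$, which proves (17).

**Case $t^2<k\omega_i$.** Here $\eta=0$, and by scaling we may take $\omega_i=1$. Let $\ell(x)=m(x)+2ka(x)-x$ and $x_*=(kt)^{2/3}\in(t^2,k)$. The function $\ell$ vanishes on $[0,t^2]$. Beyond $t^2$ its derivative is $ktx^{-3/2}-1$, which decreases and vanishes at $x_*$. Hence

$$\tilde\varphi(x):=x+\ell(\max\{x,x_*\})+2$$

is concave, dominates $\varphi_i$, and equals $\varphi_i$ on $[x_*,\infty)$.

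For $x<x_*$, put $x'=\max\{x,t^2\}$. Using $t\le\sqrt{x'}$ and then the arithmetic–geometric mean inequality,

$$\ell(x_*)-\ell(x)\le2k+x'-\big(2k\sqrt{x'/x_*}+x_*\big)\le2k+x'-3(k^2x')^{1/3}\le2(\sqrt k-\sqrt{x'})^2.$$

With $x'=kw^6$, the last inequality reads $w^2(w^4-4w+3)\ge0$, which holds because $w^4+3\ge4w$. Since $x\le x'<k$, we obtain for all $x\ge0$

$$\tilde\varphi(x)-\varphi_i(x)\le\Psi(x):=2\big[1+(\sqrt k-\sqrt x)^2\big]\mathbf 1_{x<k}.$$

By concavity of $\tilde\varphi$, this gives $J_i[\varphi_i]\le\Psi(G_{ii})$.

The function $\Psi$ is nonincreasing, and $G_{ii}$ is a noncentral $\chi^2_{k+1}$ variable. So $\mathbb E\Psi(G_{ii})\le\mathbb E\Psi(r^2)$, where $r>0$ has density $p(r)\propto r^ke^{-r^2/2}$. On $(0,\sqrt k)$ we have $p'=(k/r-r)p\ge2(\sqrt k-r)p$. Integration by parts gives

$$2\int_0^{\sqrt k}(\sqrt k-r)^2p\,dr\le\int_0^{\sqrt k}(\sqrt k-r)p'\,dr=\mathbb P(r<\sqrt k).$$

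Moreover $p(\sqrt k+z)\ge p(\sqrt k-z)$ for $0<z<\sqrt k$, since $k\log\frac{\sqrt k+z}{\sqrt k-z}\ge2\sqrt k\,z$. Thus $\mathbb P(r<\sqrt k)\le1/2$ and $\mathbb E\Psi(r^2)\le3/2$. This proves (17).

Finally, $\sum_iJ_i[m]=M[\mathrm{MSE}(\text{multi},c)-\mathrm{MSE}(\text{n-single},c)]$, which is nonpositive because $m$ is concave. Combining (15)–(17) proves (i). The upper bounds in (ii) follow because $\sum_{i\le j}\max\{\omega_i,\omega_j\}$ is at most $n\operatorname{tr}\Omega$, and equals $n(n+1)\omega/2$ when $\Omega=\omega I$.

**Step 4: the lower bound.** Fix $\theta\in(0,1)$. Take $F=s[I_n\ 0]O^T$ and $t=\theta s$, and let $s\to\infty$ with the noise held fixed. Then $G/s^2\to I$ almost surely.

The term $J_i[m]$ has absolute value at most $t^2$ and vanishes unless $\lambda_{\min}(G)\le t^2$. That event has probability exponentially small in $s^2$. The terms $J_i[a]$ and $J_i[\mathbf 1_{x>t^2}]$ are bounded and tend to zero. Hence $\mathbb EJ_i[\varphi_i]\to0$.

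Once all eigenvalues exceed $t^2$,

$$\lambda_la_{jl}=\frac{t\sigma_l}{\sigma_j(\sigma_j+\sigma_l)}\to\frac\theta2.$$

By (16) and bounded convergence, (15) tends to $\theta(n-1)\operatorname{tr}\Omega$. Letting $\theta\uparrow1$ completes the proof. □
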